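# A Short Proof That Active Learning Strictly Improves on Passive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan, Hanneke, and Vaughan proved that, for any class of finite VC dimension and any distribution, every passive learning algorithm is asymptotically outperformed by an active one on all nontrivial targets. We give a short and elementary proof of this theorem at full strength. The learner sets aside $m$ unlabeled examples and records the labelings of them that are still possible. It requests the label of a new example only if neither answer would eliminate one of these labelings. In VC dimension $d$, symmetry shows that this happens with probability at most $d/(m+1)$. The other labels are eventually inferred correctly because a finite set cannot shrink forever. These two observations replace the analysis of boundaries and of limiting shattering probabilities in earlier proofs.

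## 1 Introduction

In many learning problems, examples are cheap and labels are expensive. An *active* learner tries to save labels by choosing which examples to have labeled, while a *passive* learner pays for the label of every example it draws. It is natural to ask whether this freedom always helps.

If the learner must certify its own accuracy, then it need not help, even for intervals on the line [1, 4]. Balcan, Hanneke, and Vaughan [1] discovered that the answer changes when the learner only has to *find* an accurate classifier. Their main theorem says that, for any class of finite VC dimension, any passive sample complexity can be improved by a factor tending to infinity, on every target for which it diverges.

Their proof manufactures a large labeled sample from few label requests and hands it to the passive algorithm. The method of Cohn, Atlas, and Ladner [3], known as CAL, accomplishes this when the target's *boundary*, a limit of regions of disagreement, has probability zero. The hard part of [1] is a recursive decomposition of an arbitrary VC class into countably many subclasses with null boundaries. To bound the depth of the recursion, the authors extract a shattered set from a tree of classifiers whose boundaries nearly coincide.

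Hanneke [9, 10] later found a different argument, which also removes the algorithm's dependence on the distribution. It is the closest earlier work to ours. For each $k$ up to the VC dimension, his algorithm requests or infers labels by a vote among the $k$-tuples shattered by the version space. The analysis passes to the limiting sets of tuples shattered by shrinking balls around the target, locates the critical $k$ at which their probability vanishes, and controls estimates of the relevant conditional probabilities. More recently, Hanneke, Karbasi, Moran, and Velegkas [11] characterized the optimal distribution-dependent rates of active learning for general classes.

In this work we keep the reduction of [1] and change the way labels are inferred. We use the *set of all labelings* that the version space induces on *one* unlabeled sample. This set is finite, so the argument needs no decomposition, no limiting regions, no critical dimension, and no estimates of shattering probabilities.

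Several ingredients are borrowed. The preference for the label that keeps the version space rich goes back to Littlestone [14] and drives Hanneke's algorithm. It also appears in prediction with abstentions [6, 7, 16], where Edelman and Goel [6] combine sample-based potentials with exchangeability. Our symmetry step is a leave-one-out argument in the style of Haussler, Littlestone, and Warmuth [12]; Kane, Lovett, Moran, and Zhang [13] use such an argument to infer labels from comparisons. The final selection among candidate classifiers is taken from [1]. To our knowledge, the inference rule of Section 4 and its analysis are new.

### 1.1 A Simple Example: The Empty Interval

Consider intervals in $[0,1]$ under the uniform distribution, and let the target be the empty interval. After $t$ labels, the version space consists of the intervals that avoid all $t$ labeled points. Almost every new point $x$ could still receive either label, so CAL requests every label.

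Now draw one additional point $z$ and leave it unlabeled. Both labels of $z$ are possible. If some labeled point separates $x$ from $z$, then declaring $x$ positive would force $z$ to be negative, whereas declaring $x$ negative leaves both possibilities for $z$ open. We therefore guess that $x$ is negative, and we are right. We request a label only when $x$ and $z$ lie in the same gap, which has probability $2/(t+2)$.

If the target instead has positive width, then for large $t$ the label of $z$ is very likely determined, and the same rule reduces to CAL. For a general class, we simply use more points in place of $z$.

### 1.2 Our Results

- We give a label inference rule whose request probability is at most $d/(m+1)$ (Lemma 1), and whose probability of making any mistake tends to zero (Lemma 2).
- We deduce Theorem 1 of [1] with its original hypotheses and conclusion. No result of [1] or [10] is assumed.
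- We show that a small change makes the algorithm independent of the distribution, at an additive cost of $O(\log(1/\epsilon))$ labels (Theorem 2). Thus the simplification does not come from giving up this feature of Hanneke's approach.

## 2 Background and Notation

Let $C$ be a class of measurable functions $\mathcal X\to\{-1,+1\}$ with VC dimension $d<\infty$. Let $D$ be a distribution on $\mathcal X$, and let $h^*\in C$ be the target. Write $\mathrm{er}(h)=\mathbb P_{x\sim D}(h(x)\ne h^*(x))$.

The learner may read finitely many terms of an infinite i.i.d. sequence from $D$, and may request the label $h^*(x)$ of any example $x$ it has read. *Fresh* examples are the next unread terms. The *version space* of a labeled sample is the set of $h\in C$ consistent with it. As in [1], algorithms may depend on $C$ and $D$, and computation is unrestricted.

**Definition 1.** A function $S(\epsilon,\delta,h^*)$ is a *sample complexity* for $(C,D)$ if some algorithm $A(T,\delta)$, making at most $T$ label requests, has the following property. For all $h^*\in C$, $\epsilon\in(0,1/2)$, $\delta\in(0,1)$, and integers $T\ge S(\epsilon,\delta,h^*)$, its output has error at most $\epsilon$ with probability at least $1-\delta$. It is a *passive* sample complexity if the algorithm sees only $\delta$ and the first $T$ examples with their labels.

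If a passive algorithm is undefined on some incorrectly labeled sample, we let it return a fixed classifier there. Asymptotic notation for sample complexities refers to $\epsilon\to0$ with everything else fixed.

The proof of Theorem 1 uses one classical fact, and only to cover passive sample complexities that take the value $\infty$.

**Fact 1** ([2, 15]). *For every $\epsilon>0$, the probability that the version space of $t$ i.i.d. examples labeled by $h^*$ contains a classifier of error greater than $\epsilon$ tends to $0$ as $t\to\infty$.*

We follow the usual convention that the events under discussion are measurable. For Theorem 1 this places no restriction on $C$. As in [1], one can form all version spaces inside a countable subset of $C$ that is dense for the distance $\mathbb P_D(h\ne h')$. Such a subset exists because VC classes are totally bounded in this distance [5]. It contains classifiers of arbitrarily small error, so the version spaces are almost surely nonempty, and the proofs below apply unchanged.

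## 3 Strict Improvements Over Passive Learning

The following is the main theorem of [1]. We develop the algorithm in Sections 4 and 5 and complete the proof in Appendix B.

**Theorem 1** (Balcan, Hanneke, and Vaughan). *Let $C$ have finite VC dimension, let $D$ be any distribution, and let $S_p$ be any passive sample complexity for $(C,D)$. Then some active learning algorithm has a sample complexity $S_a$ satisfying*
$$S_a(\epsilon,\delta,h^*)=o\big(S_p(\epsilon/4,\delta,h^*)\big)$$
*for every $\delta\in(0,1/4)$ and every $h^*\in C$ with $S_p(\epsilon,\delta,h^*)=\omega(1)$.*

**Corollary 1** ([1]). *Every such pair $(C,D)$ has a sample complexity that is $o(1/\epsilon)$ for all $h^*\in C$ and $\delta\in(0,1/4)$.*

*Proof.* By [12], there is a universal constant $\kappa>0$ for which $\kappa(d+1)\epsilon^{-1}\log(2/\delta)$ is a passive sample complexity. Apply Theorem 1 to it. □

## 4 Inferring Labels

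For $V\subseteq C$ and a tuple $Z=(z_1,\dots,z_m)$ of unlabeled *reference points*, define the set of *patterns* of $V$ on $Z$ by
$$V|_Z=\{(h(z_1),\dots,h(z_m)):h\in V\}.$$
Also write $V[x,y]=\{h\in V:h(x)=y\}$.

**Definition 2.** A label $y$ is *safe* for $x$ if it eliminates no pattern, that is, if $V[x,y]|_Z=V|_Z$. The *$(V,Z)$-rule* labels $x$ as follows.

- If both labels are safe, it requests the label of $x$.
- If exactly one label is safe, it assigns that label.
- If neither label is safe, it assigns $-1$.

The rule never updates $V$ or $Z$. We first show that it makes few requests.

**Lemma 1.** *Fix a nonempty $V\subseteq C$, and draw $z_1,\dots,z_m,x$ independently from $D$. The $(V,Z)$-rule requests the label of $x$ with probability at most $d/(m+1)$.*

*Proof.* Let $F=V|_{(z_1,\dots,z_m,x)}$. Call a coordinate *free* if negating that coordinate maps $F$ into itself. If both labels are safe for $x$, then $F=V|_Z\times\{-1,+1\}$, so the last coordinate is free.

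Starting from any vector of $F$ and negating free coordinates, we obtain every sign pattern on the free coordinates. The corresponding points are therefore distinct and shattered by $V$, so at most $d$ coordinates are free. Since the $m+1$ points are i.i.d., all coordinates are equally likely to be free. Hence the last one is free with probability at most $d/(m+1)$. □

Next we show that, when $V$ comes from a large labeled sample, the rule is unlikely to make even one mistake, however many examples it labels.

**Lemma 2.** *For each $h^*\in C$ and each $m$, there are numbers $\gamma_m(t)$, tending to $0$ as $t\to\infty$, with the following property. Draw $z_1,\dots,z_m,x_1,x_2,\dots$ independently from $D$, and let $V_t$ be the version space of $x_1,\dots,x_t$ labeled by $h^*$. For every $n$, with probability at least $1-\gamma_m(t)$, the $(V_t,Z)$-rule labels all of $x_{t+1},\dots,x_{t+n}$ correctly.*

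*Proof.* Let $N_t$ be the number of patterns in $V_t|_Z$. These are nonincreasing integers between $0$ and $2^m$, so $\mathbb E N_t$ decreases to a limit $a$. Put $\gamma_m(t)=\mathbb E N_t-a$. Then
$$\mathbb P(N_{t+n}\ne N_t)\le \mathbb E[N_t-N_{t+n}]\le\gamma_m(t).$$
Suppose that $N_{t+n}=N_t$, and let $x$ be one of $x_{t+1},\dots,x_{t+n}$. Since
$$V_{t+n}\subseteq V_t[x,h^*(x)]\subseteq V_t,$$
all three sets have the same patterns on $Z$. Thus $h^*(x)$ is safe for $x$, and the rule either requests it or assigns it. □

## 5 Aggregating the Candidates

For a fixed $K$, Lemmas 1 and 2 let us label $Kt$ examples with $O(t)$ requests, once $t$ is large enough. How large is enough depends on the unknown target. We therefore try many values of $K$ and select among the resulting classifiers, using the pairwise comparisons of [1].

**Algorithm 1.** The Selection Procedure, given classifiers $g_0,\dots,g_L$ with $L\ge1$.

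1. For all $i,j$ with $\mathbb P_D(g_i\ne g_j)=0$, including $i=j$, set $\hat p_{ij}=1/2$.
2. For each remaining pair $i<j$, read fresh examples until $L^3$ of them satisfy $g_i(x)\ne g_j(x)$, and request the labels of these. Let $\hat p_{ij}$ be the fraction on which $g_i$ is wrong, and set $\hat p_{ji}=1-\hat p_{ij}$.
3. Return a $g_i$ that minimizes $\max_j\hat p_{ij}$.

The guarantee is standard, and we prove it in Appendix A.

**Lemma 3.** *Algorithm 1 halts almost surely and requests at most $L^5$ labels. With probability at least $1-16/L$, its output has error at most $3\min_i\mathrm{er}(g_i)$.*

We can now state the algorithm for Theorem 1. Let $A_p$ be a passive algorithm achieving $S_p$.

**Algorithm 2.** The Active Learner, given a budget $T$ and a confidence parameter $\delta$. If $T<3$, return any classifier. Otherwise put $t=\lfloor T/3\rfloor$ and $L=\lfloor t^{1/5}\rfloor$.

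1. Request the labels of $t$ fresh examples. Let $V$ be their version space, and choose $g_0\in V$.
2. For $i=1,\dots,L$, read a tuple $Z_i$ of $m_i=\lceil 4d\,i^3/\delta\rceil$ fresh examples and a block $B_i$ of $i\cdot t$ fresh examples.
3. Let $Q$ be the total number of requests needed to label every $B_i$ by its $(V,Z_i)$-rule. If $Q>t$, return $g_0$.
4. For each $i$, label $B_i$ by the $(V,Z_i)$-rule. Let $g_i$ be the output of $A_p$ on this labeled block with confidence parameter $\delta$.
5. Return the output of Algorithm 1 on $g_0,\dots,g_L$.

Computing $Q$ requires no further labels. Steps 1, 4, and 5 each request at most $t$ labels, so the budget is respected. Note that $m_i$ does not depend on $T$, which is what allows us to apply Lemma 2.

The algorithm consults $D$ only in Step 1 of Algorithm 1. Removing that test gives a distribution-free statement of the kind first proved by Hanneke [9, 10]. It is not needed for Theorem 1, and its proof is in Appendix C.

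**Theorem 2.** *Suppose that $A_p$ does not depend on $D$. Under the usual measurability convention, there is an active algorithm, also not depending on $D$, with the following property. For every $D$ and every sample complexity $S_p$ of $A_p$ for $(C,D)$, it has a sample complexity*
$$S_a(\epsilon,\delta,h^*)=o\big(S_p(\epsilon/4,\delta,h^*)\big)+O(\log(1/\epsilon))$$
*for all $\delta\in(0,1/4)$ and all $h^*\in C$ with $S_p(\epsilon,\delta,h^*)=\omega(1)$.*

## 6 Discussion and Open Questions

The proof separates the roles of the class and the target. The VC dimension controls the number of requests, through a bound that holds for every version space and every distribution. The target controls how long it takes for the patterns on the reference points to stop disappearing. The learner does not know when this has happened, which is why the algorithm provides no certificate of its improved accuracy.

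The proof gives no rate for the improvement, and none is possible at this level of generality. For each positive $\phi(\epsilon)=o(1/\epsilon)$, Theorem 6 of [1] gives a problem of VC dimension one for which no sample complexity is $o(\phi(\epsilon))$ on all targets.

**Open Questions:** It would be interesting to know whether estimates of $\gamma_m(t)$, together with sharper request bounds for particular classes, recover the quantitative guarantees based on the disagreement coefficient and its generalizations [8, 10]. We also do not know a counterpart of Lemma 2 for noisy labels, since its proof relies on each true label shrinking the version space without excluding the target.

# Appendix

## A Proof of Lemma 3

There are $L(L+1)/2\le L^2$ pairs, each costing at most $L^3$ labels. Each search is for points in a set of positive probability, so it ends almost surely.

Let $p_{ij}$ be the probability that $g_i$ is wrong given that $g_i$ and $g_j$ disagree, with $p_{ij}=1/2$ if they agree almost surely. Each $\hat p_{ij}$ has mean $p_{ij}$ and variance at most $1/(4L^3)$. By Chebyshev's inequality and a union bound over the pairs, with probability at least $1-16/L$ we have $|\hat p_{ij}-p_{ij}|\le1/8$ for all $i,j$. Assume that this holds.

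Let $g_b$ have the smallest error, and let $g_w$ be the output. For every $j$ we have $p_{bj}\le1/2$, and hence $\hat p_{bj}\le5/8$. The choice of $w$ then gives $\hat p_{wb}\le5/8$, so $p_{wb}\le3/4$. Let $\rho$ be the probability that $g_w$ and $g_b$ disagree, and let $\beta$ be the probability that both are wrong. Then
$$\mathrm{er}(g_w)\le\beta+\tfrac34\rho\le3\left(\beta+\tfrac14\rho\right)\le3\,\mathrm{er}(g_b).\qquad\square$$

## B Proof of Theorem 1

We first bound the probability that Algorithm 2 stops early. We then show that its sample complexity is finite, and finally that it improves on $S_p$ by every constant factor.

Fix $h^*\in C$ and $\delta\in(0,1)$. For the analysis, define $g_1,\dots,g_L$ and the selected classifier as though Step 3 were omitted. The actual output $\hat h$ equals this selected classifier whenever $Q\le t$.

**Early stopping.** Conditioning on $V$ and applying Lemma 1 to each example of each block gives
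$$\mathbb E Q\le\sum_{i=1}^L it\cdot\frac{d}{m_i+1}\le\frac{\delta t}{4}\sum_{i\ge1}\frac1{i^2}\le\frac{\delta t}{2}.$$
By Markov's inequality, $\mathbb P(Q>t)\le\delta/2$. Together with Lemma 3, applied conditionally on the candidates, this yields
$$\mathbb P\Big(\mathrm{er}(\hat h)>3\min_{0\le i\le L}\mathrm{er}(g_i)\Big)\le\frac\delta2+\frac{16}{L}.\tag{B.1}$$

**Finiteness.** Let $S_a(\epsilon,\delta,h^*)$ be the least positive integer such that $\mathbb P(\mathrm{er}(\hat h)>\epsilon)\le\delta$ for every budget $T$ at least that large. Such an integer exists by (B.1), because $16/L\to0$ and, by Fact 1, $\mathbb P(\mathrm{er}(g_0)>\epsilon/3)\to0$ as $T\to\infty$. Thus $S_a$ is a sample complexity, and it is finite everywhere.

**Improvement.** Now let $\delta<1/4$, and fix a positive integer $K$. By Lemma 2 there is an integer $t_K$ such that every $t\ge t_K$ satisfies
$$L\ge K+1\qquad\text{and}\qquad\frac{16}{L}+\gamma_{m_K}(t)+\gamma_{m_{K+1}}(t)\le\frac\delta4.\tag{B.2}$$
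This integer does not depend on $\epsilon$.

Suppose that $t\ge t_K$ and $Kt\ge S_p(\epsilon/4,\delta,h^*)$. Let $g_i^*$ be the classifier that $A_p$ would return on $B_i$ with its true labels. If $A_p$ is randomized, use the same random bits for $g_i$ and $g_i^*$, independently for different $i$.

The blocks $B_K$ and $B_{K+1}$ are independent i.i.d. samples, each of size at least $Kt$. Hence the probability that both $g_K^*$ and $g_{K+1}^*$ have error greater than $\epsilon/4$ is at most $\delta^2\le\delta/4$. Moreover, Lemma 2 gives $\mathbb P(g_i\ne g_i^*)\le\gamma_{m_i}(t)$. Combining these bounds with (B.1) and (B.2), we obtain
$$\mathbb P\big(\mathrm{er}(\hat h)>3\epsilon/4\big)\le\frac\delta2+\frac{16}{L}+\gamma_{m_K}(t)+\gamma_{m_{K+1}}(t)+\frac\delta4\le\delta.$$

Since $t=\lfloor T/3\rfloor$, we have shown that
$$S_a(\epsilon,\delta,h^*)\le3\max\left\{t_K,\ \left\lceil\frac{S_p(\epsilon/4,\delta,h^*)}{K}\right\rceil\right\}.\tag{B.3}$$
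If $S_p(\epsilon,\delta,h^*)=\omega(1)$, it follows that
$$\limsup_{\epsilon\to0}\frac{S_a(\epsilon,\delta,h^*)}{S_p(\epsilon/4,\delta,h^*)}\le\frac3K.$$
Here the ratio is $0$ wherever the denominator is infinite, because $S_a$ is finite. Neither the algorithm nor $S_a$ depends on $K$, so letting $K\to\infty$ proves the theorem. □

## C Proof of Theorem 2

Change the selection step of Algorithm 2 as follows. For each pair $i<j$, read exactly $2^{t+1}L^3$ fresh examples, and use the first $L^3$ on which $g_i$ and $g_j$ disagree. If there are fewer than $L^3$ such examples, *skip* the pair and set $\hat p_{ij}=\hat p_{ji}=1/2$. Keep $\hat p_{ii}=1/2$. The algorithm no longer refers to $D$.

If $\mathbb P_D(g_i\ne g_j)\ge2^{-t}$, then the number of disagreements has mean $\mu\ge2L^3$ and variance at most $\mu$. By Chebyshev's inequality, the pair is skipped with probability at most $4/\mu\le2/L^3$. Given that a pair is not skipped, its selected examples are i.i.d. from $D$ conditioned on disagreement. Therefore, with probability at least $1-18/L$, every skipped pair has disagreement probability less than $2^{-t}$, and every other estimate is accurate to within $1/8$.

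On this event, in the notation of Appendix A, we still have $\hat p_{bj}\le5/8$ for all $j$, and so $\hat p_{wb}\le5/8$. If the pair $\{w,b\}$ was skipped, then $\mathrm{er}(g_w)\le\mathrm{er}(g_b)+2^{-t}$. Otherwise $\mathrm{er}(g_w)\le3\,\mathrm{er}(g_b)$ as before. Thus (B.1) becomes
$$\mathbb P\Big(\mathrm{er}(\hat h)>3\min_i\mathrm{er}(g_i)+2^{-t}\Big)\le\frac\delta2+\frac{18}{L}.$$

Now repeat Appendix B with $18$ in place of $16$, with Fact 1 applied at accuracy $\epsilon/4$, and with the added requirement $2^{-t}\le\epsilon/4$. The sample complexity remains finite, and (B.3) holds with the additional term $\lceil\log_2(4/\epsilon)\rceil$ inside the maximum. Since this is true for every $K$, the theorem follows. □
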